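# Instance-Optimal Confidence Sequences for Certified Accuracy in Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized smoothing is evaluated by its certified accuracy: the fraction of inputs on which the probability of the correct label under noise exceeds a threshold. This number is usually obtained by deciding the inputs one by one. We ask how many forward passes it really requires, and answer the question for every classifier and every data distribution. We give an explicit complexity $\mathcal H(\pi,\varepsilon)$, depending on the law $\pi$ of the label probabilities. Any valid confidence interval needs order $\mathcal H\log(1/\alpha)$ passes to reach width of order $\varepsilon$, even if it was designed for $\pi$. A single confidence sequence, which knows nothing about $\pi$, reaches such a width once the number of passes $N$ is of order $\mathcal H(\log(1/\alpha)+\log\log N)$. No gap, density or smoothness assumption is made.

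## 1 Introduction

**Certified accuracy:** Randomized smoothing certifies an input when the base classifier, run on noisy copies, returns the correct label with probability $p$ above a threshold $\tau$ (Cohen et al., 2019). Models are compared by the fraction $\theta$ of inputs for which this holds.

**Cost of certification:** Voráček (2024) asked whether the usual $10^5$ forward passes per input are necessary. His confidence sequences decide an input with gap $\Delta=|p-\tau|$ in order $\Delta^{-2}(\log(1/\alpha)+\log\log(1/\Delta))$ passes, which is optimal for one input.

This does not settle the cost of $\theta$. If $p$ has a positive density near $\tau$, deciding all but an $\varepsilon$-fraction of the inputs costs at least order $1/\varepsilon$ passes per input. With $\varepsilon^{-2}$ inputs, the total is $\varepsilon^{-3}$. Better rates are known under a gap assumption (Lee & Valiant, 2021) or a density assumption (Giles & Haji-Ali, 2019). A certificate, however, should be valid for every model, and its cost should reflect the model at hand.

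**Contributions:**

- We define an explicit complexity $\mathcal H(\pi,\varepsilon)$ for an arbitrary population $\pi$.
- We prove that it is a lower bound on each individual population, against fully adaptive procedures (Theorem 2.3).
- We construct one confidence sequence that attains it on every population and at every width, up to constants and the additive iterated logarithm of anytime validity (Theorem 2.5).

**Notation:** The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and a subscript $\tau$ allows dependence on $\tau$. A number is *dyadic* if it equals $2^{-j}$ for an integer $j\ge1$. For a finite nonnegative sequence $x$, put
$$\operatorname{Ent}(x)=\sum_k x_k\log\frac{e\|x\|_1}{x_k}=\min_w\sum_k x_k\log\frac e{w_k},$$
where the minimum is over *weights* $w_k\ge0$ with $\sum_k w_k\le1$. The second form shows that $\operatorname{Ent}$ is homogeneous and nondecreasing in each coordinate.

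### 1.1 Paper organization

Section 2 defines the problem and its complexity. Subsection 2.1 states the lower bound, and Subsections 2.2 and 2.3 give the confidence sequence. Section 3 contains examples and a comparison with earlier results. Proofs are in the appendices.

## 2 Randomized Smoothing over a Population

For a classifier $F$, a noise law $\varphi$ and a labelled input $(x,y)$, let $p=\mathbb P_{\delta\sim\varphi}(F(x+\delta)=y)$. The standard certificate at radius $r$ requires $p>\tau$ for a known $\tau\in(0,1)$. For Gaussian noise of standard deviation $\sigma$, we have $\tau=\Phi(r/\sigma)$. Let $\pi$ be the law of $p$ for a random input. The certified accuracy is $\theta=\pi((\tau,1])$.

**Statistical estimation:** We regard inputs as coins with unknown biases $p_1,p_2,\dots$, drawn independently from $\pi$. A forward pass is one flip. A procedure sees only the outcomes. It may randomize, choose coins adaptively and return to old coins. Only flips are counted.

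Define the windows
$$W_k^+=(\tau,\tau+2^{-k}],\qquad W_k^-=[\tau-2^{-k},\tau],$$
with masses $m_k^\pm=\pi(W_k^\pm)$ and $m_k=m_k^++m_k^-$. For $k\le0$, including $k=-\infty$, a window covers its whole side. The *depth* of a bias is $d(p)=\sup\{k\ge0:|p-\tau|\le2^{-k}\}$.

**Definition 2.1 (Complexity).** For an integer $K\ge0$, let $\kappa=d(p)\wedge K$ with $p\sim\pi$, and set
$$\Gamma_K=\operatorname{Ent}\big((4^k\,\mathbb P(\kappa=k))_{k=0}^K\big)=\min_w\mathbb E\Big[4^\kappa\log\frac e{w_\kappa}\Big].$$
Put $\Gamma_{-\infty}=0$ and $\Gamma_\infty=\sup_K\Gamma_K$. With $\sup\emptyset=-\infty$, let
$$K(u)=\sup\{k\ge0:m_k\ge u\},\qquad K^*(u)=\sup\{k\ge0:m_k^+\wedge m_k^-\ge u\},$$
and write $G(u)=\Gamma_{K^*(u)}$. For $\varepsilon\in(0,1]$, define
$$\boxed{\ \mathcal H(\pi,\varepsilon)=\frac{\Gamma_{K(\varepsilon)}}{\varepsilon}+\frac{V(\varepsilon)^2}{\varepsilon^2},\qquad V(\varepsilon)=\sum_{\text{dyadic }u\ge\varepsilon}\sqrt{u\,G(u)}.\ }$$

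**Intuition on the complexity:** $\Gamma_K$ is the price per input of discarding the coins farther than $2^{-K}$ from $\tau$ while keeping most of the closer ones. The logarithm pays for sharing one error budget among the scales.

The first term of $\mathcal H$ is the price of validity. To exclude a hidden mass $\varepsilon$ on the unexpected side of $\tau$, about $1/\varepsilon$ inputs must be screened to depth $K(\varepsilon)$.

The second term is the price of variance, and it is governed by the *lighter* side of the threshold. If a one-sided window has mass below $u$, moving the threshold to its midpoint changes few labels and makes the others easier to find. Labels with error rate of order $u$ then cost $G(u)$ per input. Combining all error rates gives $V^2/\varepsilon^2$.

### 2.1 Confidence Intervals

**Definition 2.2.** A *confidence interval at level $1-\alpha$ with budget $N$* is a procedure that makes at most $N$ flips and returns an interval $I$ with $\mathbb P_\pi(\theta\in I)\ge1-\alpha$ for every $\pi$.

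Such a procedure must be valid everywhere, but it may be tuned to be short on just one population.

**Theorem 2.3.** *Let $\alpha\le1/10$ and $\varepsilon\in(0,1]$, and let $\pi$ be any population. If a confidence interval at level $1-\alpha$ with budget $N$ satisfies $\mathbb P_\pi(|I|<\varepsilon/4)\ge1/2$, then*
$$N\gtrsim_\tau\mathcal H(\pi,\varepsilon)\log(1/\alpha).$$

The proof is in Appendix B. To any rule for flipping one coin it attaches the depth $D$ to which the rule follows a coin of bias exactly $\tau$. The quantity $\mathbb E\,\Gamma_D$ bounds the cost of the rule from below and its information from above.

### 2.2 Confidence Sequences

**Definition 2.4.** A *confidence sequence at level $1-\alpha$* is a procedure that reports an interval $I_N$ after $N$ flips, such that $\mathbb P_\pi(\theta\in I_N\text{ for all }N)\ge1-\alpha$ for every $\pi$.

**Theorem 2.5.** *There are a universal constant $C$ and a procedure, given only $\tau$ and $\alpha\le1/10$, with the following property. For every $\pi$, with probability at least $1-\alpha$, we have $\theta\in I_N$ for all $N$, and for all $N\ge3$ and $\varepsilon\in(0,1]$,*
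$$N\ge C\,\mathcal H(\pi,\varepsilon)\big(\log(1/\alpha)+\log\log N\big)\quad\Longrightarrow\quad|I_N|\le C\varepsilon.$$

The proof is in Appendix C. Combining the two theorems eliminates $\mathcal H$.

**Corollary 2.6 (Instance optimality).** *Let $\alpha\le1/10$. Suppose that on a population $\pi$, some confidence interval at level $1-\alpha$ with budget $N_0\ge3$ has width below $\varepsilon$ with probability at least $1/2$. Then, with probability at least $1-\alpha$, the sequence of Theorem 2.5 has width $O(\varepsilon)$ after*
$$O_\tau\!\Big(N_0\Big(1+\frac{\log\log N_0}{\log(1/\alpha)}\Big)\Big)\quad\text{passes.}$$

For point masses the problem contains the one-input task, where the iterated logarithm is known to be unavoidable (Farrell, 1964).

**Remark 2.7.** Theorem 2.5 applies to a finite test set by drawing inputs with replacement. Its proof uses the flips only through Hoeffding's inequality, so it also covers $[0,1]$-valued outputs with conditional mean $p$.

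**Related work:** Our construction uses several known ideas. The outer doubling schedule is the union-bound construction used by Voráček (2024). The telescoping estimator is multilevel Monte Carlo (Giles, 2008), here indexed by the label error rate and run at moving thresholds. The logarithm in $\Gamma_K$ is the gap entropy of Chen & Li (2016). Assigning error probabilities in proportion to cost follows Chen, Li & Qiao (2017).

### 2.3 Multilevel confidence sequence

Fix $\beta=10^{-6}$, $\gamma_0=10^{-3}$ and $C_0=10^5$. Coins carry labels $\pm$. The correct label *at $c$* is $+$ if $p>c$ and $-$ otherwise.

> **Algorithm 1: Sieve$(c,q)$.** The input is a set of coins, each with one or two permitted labels.
>
> If there are at most $q$ coins, return them all as survivors. Otherwise make *attempts* with allowances $A=1,2,4,\dots$, charging each attempt $A$ passes. An attempt starts with all coins alive and $k=0$. While the number $a$ of alive coins exceeds $q$, it *proposes* the following round at scale $k$.
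>
> 1. Set $t=\lceil4^k\log(2A/(\beta a4^k))\rceil$. If $a4^k>A$, or if $at$ more flips would exceed the allowance, discard the attempt.
> 2. Flip each alive coin $t$ fresh times, obtaining a mean $\hat p$.
> 3. A coin exits with label $s$ if $s$ is permitted and $s(\hat p-c)\ge2^{1-k}$.
> 4. If more than $a/2$ coins remain alive, increase $k$ by one.
>
> Return the exit labels and the survivors of the first attempt that is not discarded.

Two routines are built from the sieve. Both act on a batch of $n$ labelled coins.

**Refine$(c,u,\gamma)$** runs Sieve$(c,24un)$, permitting each coin only its current label. It then runs Sieve$(c,\gamma un/2)$ on the survivors, permitting both labels, and adopts the exit labels.

**Step$(u)$** has two parameters, a side $s_u$ and a scale $k_u\in\{-\infty,0,1,\dots\}$. If $k_u=-\infty$, it labels every coin $-s_u$. Otherwise it runs Refine$(\tau+s_u2^{-k_u-1},u,1/2)$.

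> **Algorithm 2: Estimate$(\varepsilon,B,L)$**, for dyadic $\varepsilon\ge1/B$. Abort if the total charge would exceed $B$. Fresh coins are labelled $-$.
>
> *Pilot phase.* For $u=1/2,1/4,\dots,\varepsilon$:
>
> 1. Take $n=\lceil C_0L/u\rceil$ fresh coins. Apply Step$(1/2),\dots,$ Step$(2u)$, and then Refine$(\tau,u,\gamma_0)$.
> 2. For each $s=\pm$, run Sieve$(\tau,8\gamma_0un)$ on the coins labelled $s$, permitting both labels. In the returned attempt, let $k^s$ be the scale of the last round ($-\infty$ if there is none). Let $a_k^s$ be the number of coins entering the first round at scale $k$.
> 3. Let $s_u$ minimize $k^s$, and set $k_u=k^{s_u}$ and
> $$\hat G_u=\operatorname{Ent}\big((4^k(a_k^++a_k^-)/n)_{0\le k\le k_u}\big).$$
>
> *Main phase.* Put $\bar G_u=\max_{u'\ge u}\hat G_{u'}$, $\hat V=\sum_u\sqrt{u\bar G_u}$, and
> $$n_u=\Big\lceil C_0L\varepsilon^{-2}\min\Big(1,\hat V\sqrt{u/\bar G_u}\Big)\Big\rceil,$$
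> where the minimum is $1$ if $\bar G_u=0$. For $u=1/2,1/4,\dots,\varepsilon$, form a batch of $n_u$ coins and apply Step$(u)$. The first batch is fresh. Each later batch is a uniformly random subset of the preceding one and inherits its labels.
>
> Return $\hat\theta$, the sum over $u$ of the net change that Step$(u)$ makes in its batch's fraction of $+$ labels.

The confidence sequence starts with $I=[0,1]$ and $\varepsilon=1/2$. Epoch $i=1,2,\dots$ is allotted $2^i$ passes and calls Estimate$(\varepsilon,2^i,L_i)$, where $L_i=C_1\log(2i/\alpha)$ for a large universal $C_1$. If the call returns, we intersect $I$ with $[\hat\theta-2\varepsilon,\hat\theta+2\varepsilon]$ and halve $\varepsilon$.

## 3 Examples

The table evaluates the complexity for fixed $\tau$ and small $\varepsilon$. The calculations are in Appendix D.

| | Population | $\mathcal H(\pi,\varepsilon)$, up to constants |
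|---|---|---|
| 1 | One atom at distance $\Delta$ from $\tau$ | $1/(\varepsilon\Delta^2)$ |
| 2 | Mass $\theta\le1/2$ at $\tau+\Delta$, the rest at $\tau-\Delta$ | $(\theta+\varepsilon)/(\varepsilon^2\Delta^2)$ |
| 3 | Half at $\tau+\Delta$, half at $0$ | $\varepsilon^{-2}+1/(\varepsilon\Delta^2)$ |
| 4 | $m_k^+\asymp m_k^-\asymp2^{-k}$ | $\varepsilon^{-2}\log^2(1/\varepsilon)$ |
| 5 | $m_k^+\asymp2^{-ak}$, $m_k^-\asymp2^{-bk}$, $0<a\le b$, $(a,b)\ne(1,1)$ | $\varepsilon^{-\max(2,\,2/a)}$ |
| 6 | Density proportional to $p-\tau$ on $(\tau,1]$ | $\varepsilon^{-1}\log(1/\varepsilon)\log\log(1/\varepsilon)$ |

Row 1 with constant $\varepsilon$ recovers the rate of Voráček (2024). In row 3, both input-by-input certification and gap-based bounds give $1/(\varepsilon^2\Delta^2)$, which is too large by a factor of up to $1/\varepsilon$. Row 6 shows that the entropy in $\Gamma_K$ cannot be dropped, even for a procedure tuned to $\pi$.

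### 3.1 Related work

The closest work is Lee & Valiant (2021). They assume that all biases are at least a known distance $\Delta$ from $1/2$ and determine the worst-case cost $\Theta(\theta\varepsilon^{-2}\Delta^{-2}\log(1/\alpha))$, as in row 2. Their algorithm also abandons coins of the frequent type early, and their lower bound also reduces many coins to one. They further give an optimal estimator when the bias distributions on both sides are known and only the mixing weight is unknown. Our intervals must remain valid when all such information is wrong.

In simulation, $\theta$ is a nested exceedance probability. Under regularity assumptions, its cost was reduced from $\varepsilon^{-3}$ (Gordy & Juneja, 2010) to about $\varepsilon^{-5/2}$ (Broadie et al., 2011), and then to $\varepsilon^{-2}\log^2(1/\varepsilon)$ (Giles & Haji-Ali, 2019). These results control mean squared error. Row 4 attains the last rate with assumption-free coverage. Wang et al. (2022) study quantiles and other functionals over regularity classes. A recent preprint (arXiv:2612.50848) studies minimax costs for convex penalties, also using perturbations at several scales. To our knowledge, no earlier result characterizes the cost on every population.

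Within randomized smoothing, Horváth et al. (2022) and Chen et al. (2022) reduce the cost of individual certificates. Our procedure certifies the aggregate and issues no individual certificates.

## 4 Conclusion

We determined the number of forward passes needed for a valid interval on certified accuracy, separately for every population, and showed that one confidence sequence adapts to all populations. The constants of the procedure were chosen for a short proof and are too large for direct use. The constant in the lower bound depends on $\tau$, so the optimal dependence as $\tau\to1$ remains open.

## A Properties of the complexity

**Lemma A.1.** *For integers $K,j\ge0$:*

*(a) $1\le\Gamma_K\le\Gamma_{K+j}\le2\cdot4^j\Gamma_K$.*

*(b) $\Gamma_K\le\operatorname{Ent}((4^km_k)_{k=0}^K)$ and $\operatorname{Ent}((4^km_{k-j})_{k=0}^{K+j})\lesssim4^j\Gamma_K$.*

*(c) $\mathcal H(\pi,\varepsilon)$ is nonincreasing in $\varepsilon$, is at least $1/\varepsilon$, and satisfies $\mathcal H(\pi,\varepsilon/2)\ge2\mathcal H(\pi,\varepsilon)$.*

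*Proof.* (a) We have $\Gamma_0=1$. Merging the weights of all indices $\ge K$ gives monotonicity. For the last inequality, take optimal weights for $\Gamma_K$ and give index $K+i$ the weight $2^{i-j-1}w_K$, for $0\le i\le j$. Then use $4^{i-j}(j-i+1)\le1\le\log(e/w_K)$.

(b) The first claim follows from $\mathbb P(\kappa=k)\le m_k$. For the second, take optimal $w$ for $\Gamma_K$ and put $\tilde w_k=\sum_{i\ge k-j}2^{k-j-i-1}w_i$. These weights sum to at most one. Since $m_{k-j}=\mathbb P(\kappa\ge k-j)$, the left side is at most
$$\mathbb E\sum_{k\le\kappa+j}4^k\Big(\log\frac e{w_\kappa}+\kappa+j-k+1\Big)\lesssim4^j\Gamma_K.$$

(c) Both $\Gamma_{K(\varepsilon)}\ge1$ and $V(\varepsilon)$ are nonincreasing in $\varepsilon$. ∎

## B Proof of Theorem 2.3

In this appendix all constants may depend on $\tau$.

### B.1 The depth of a stopping rule

Consider one coin and a bounded stopping time $T\ge1$. Let $S_t$ be the number of successes in $t$ flips minus $\tau t$. Let $\Lambda_p(t)$ be the likelihood ratio of bias $p$ to bias $\tau$, and write $\Lambda_p=\Lambda_p(T)$.

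Let $k_0$ be the least integer with $2^{-k_0}\le\min(\tau,1-\tau)/2$. Define
$$t_k=\min\{t\ge1:t+S_t^2\ge4^{k-k_0}\},\qquad D=\max\{k:t_k\le T\},\qquad r_k=\mathbb P_\tau(D\ge k).$$
For $k\le k_0$ we have $t_k=1$, so $D\ge k_0$. If $d(p)\ge k>k_0$ and $t\le t_k$, then
$$|\log\Lambda_p(t)|\lesssim|S_t|\,|p-\tau|+t(p-\tau)^2\lesssim2^k|p-\tau|\le1.\tag{1}$$
The event $\{D\ge k\}$ is determined at time $T\wedge t_k$. Hence
$$\mathbb P_p(D\ge k)\asymp r_k\qquad\text{whenever }d(p)\ge k.\tag{2}$$
Since $T<t_{D+1}$, inequality (1) also gives
$$\Lambda_p\asymp1\quad\text{and}\quad|\Lambda_p-1|\lesssim2^{D-k}\qquad\text{whenever }d(p)\ge k>D.\tag{3}$$

**Lemma B.1 (Cost).** $\mathbb E_\tau\Gamma_D\lesssim\mathbb E_\pi T$.

*Proof.* Let $k_0<i\le d(p)$ with $i$ finite. By (1), Doob's inequality and Wald's identity,
$$\mathbb E_pT\gtrsim\mathbb E_\tau(T\wedge t_i)\gtrsim\mathbb E_\tau\max_{t\le T\wedge t_i}(t+S_t^2)\gtrsim\mathbb E_\tau4^{D\wedge i}.$$
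For $i\le k_0$ the same conclusion follows from $T\ge1$. Thus, for every $p$,
$$\mathbb E_\tau4^{D\wedge d(p)}\lesssim\mathbb E_pT.\tag{4}$$

Next suppose that $i=d(p)$ is finite and $r_i>0$. Put
$$E=\{D\ge i\},\qquad h_i=\mathbb E_\tau[2^{i-D}\mid E],\qquad A=4^{-i}\mathbb E_p[T\mid E].$$
We have $\Lambda_p(t_i)\lesssim1$, by (1) or because $t_i=1$. Each later flip contributes $\operatorname{kl}(p,\tau)\lesssim4^{-i}$ to the expected log-likelihood ratio. Together with (2), this gives
$$\operatorname{KL}\big(\mathbb P_p(\cdot\mid E)\,\|\,\mathbb P_\tau(\cdot\mid E)\big)\lesssim1+A.$$
Also $2^D\lesssim\sqrt T+\max_{t\le T}|S_t|$. Up to time $t_i$ we have $|S_t|\lesssim2^i$. Afterwards $S_t$ is a martingale plus a drift of at most $2^{-i}$ per flip. Doob's inequality therefore gives $\mathbb E_p[2^{D-i}\mid E]\lesssim1+A$.

Apply the inequality $\mathbb E_P\psi\le\operatorname{KL}(P\|Q)+\log\mathbb E_Qe^\psi$ to the two conditional laws, with $\psi=(i-D)\log2$. It yields $\log(1/h_i)\lesssim1+A$. By (2) and (4),
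$$4^ir_i\log(e/h_i)\lesssim\mathbb E_pT.\tag{5}$$

We now choose weights for $\Gamma_K$, for any $K$ with $r_K>0$. Write $P_l=r_l-r_{l+1}$. Separating $l<K$ from $l\ge K$,
$$\sum_{i<K}\frac{h_i}{r_i}=\sum_{i<K}\sum_{l\ge i}\frac{2^{i-l}P_l}{r_i^2}\le2\sum_{l<K}\Big(\frac1{r_{l+1}}-\frac1{r_l}\Big)+\frac1{r_K}\le\frac3{r_K}.$$
So $w_K=1/2$ and $w_i=h_ir_K/(6r_i)$ for $i<K$ are weights. Using them with $K=D$, and writing $d=d(p)$,
$$\Gamma_D\le\int\Big[\mathbf 1_{d<D}\,4^d\Big(\log\frac{6e}{h_d}+\log\frac{r_d}{r_D}\Big)+\mathbf 1_{d\ge D}\,4^D\log(2e)\Big]\pi(dp).$$
Since $\mathbb P_\tau(r_D/r_d\le x\mid D\ge d)\le x$, the conditional mean of $\log(r_d/r_D)$ is at most one. Taking $\mathbb E_\tau$ and applying (4) and (5) finishes the proof. ∎

### B.2 Two alternative populations

Let $\pi'\ge\pi/2$ be a population. The stopped flips have densities $f=\int\Lambda_p\,d\pi$ and $f'=\int\Lambda_p\,d\pi'$ with respect to $\mathbb P_\tau$. For $x\ge1/2$ we have $x-1-\log x\lesssim(x-1)^2/(x+1)$. Hence
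$$\operatorname{KL}_T:=\mathbb E_\tau\Big[f\log\frac f{f'}-f+f'\Big]\lesssim\mathbb E_\tau\frac{(f-f')^2}{f+f'}.\tag{6}$$
We construct two alternatives. Neither depends on $T$, and each changes $\theta$ by exactly $\varepsilon/4$.

**First alternative.** Fix a finite $K$ with $0\le K\le K(\varepsilon)$. Some side $s$ has $m_K^s\ge\varepsilon/2$. Let $\nu$ be $\pi$ conditioned on $W_K^s$, choose $p'\in W_K^{-s}\cap[0,1]$, and put
$$\pi'=\pi+\tfrac\varepsilon4(\delta_{p'}-\nu)\ge\pi/2.$$
On $\{D<K\}$, (3) gives $|f-f'|\lesssim\varepsilon2^{D-K}$ and $f\gtrsim\varepsilon$. On $\{D\ge K\}$, the integrand in (6) is at most $|f-f'|$, whose integral over this event is $\lesssim\varepsilon r_K$ by (2). By Lemmas A.1(a) and B.1,
$$\operatorname{KL}_T\lesssim\varepsilon\,\mathbb E_\tau\min(1,4^{D-K})\lesssim\frac{\varepsilon}{\Gamma_K}\mathbb E_\tau\Gamma_D\lesssim\frac\varepsilon{\Gamma_K}\mathbb E_\pi T.\tag{7}$$

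**Second alternative.** Suppose $V(\varepsilon)>0$. Group the dyadic $u\ge\varepsilon$ with $G(u)>0$ by the value of $\lfloor\log_2G(u)\rfloor$. Let $\mathcal U$ consist of the largest $u$ in each group. Summing a geometric series in each group gives
$$V':=\sum_{u\in\mathcal U}\sqrt{uG(u)}\asymp V(\varepsilon).$$

On each side of $\tau$, order the mass of $\pi$ by distance from $\tau$. Let $\nu_u^\pm$ be the normalized part between cumulative masses $u/2$ and $u$, splitting atoms if needed. Then $\nu_u^\pm$ is concentrated on $W^\pm_{K^*(u)}$, and $\sum_u\frac u2(\nu_u^++\nu_u^-)\le\pi$. Put
$$\eta=\frac\varepsilon{4V'},\qquad\varepsilon_u=\eta\sqrt{uG(u)},\qquad\pi'=\pi+\sum_{u\in\mathcal U}\varepsilon_u(\nu_u^--\nu_u^+).$$
Since $\varepsilon_u\le\varepsilon/4\le u/4$, we have $\pi'\ge\pi/2$. With $\Lambda_u^\pm=\int\Lambda_p\,d\nu_u^\pm$, write
$$f'-f=\sum_u\varepsilon_u(\Lambda_u^--\Lambda_u^+)=X+Y,$$
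where $X$ collects the terms with $K^*(u)>D$.

By (3) and Lemma A.1(a), each term of $X$ has absolute value
$$\lesssim\varepsilon_u2^{D-K^*(u)}\lesssim\eta\sqrt{u\Gamma_D}.$$
By (3) again, $f\gtrsim u$ for each of these $u$. They are distinct dyadic numbers, so $X^2/(f+f')\lesssim\eta^2\Gamma_D$.

For $Y$, use $f\ge\sum_u\frac u2(\Lambda_u^++\Lambda_u^-)$ and Cauchy–Schwarz:
$$\frac{Y^2}{f+f'}\le2\eta^2\sum_{u:\,K^*(u)\le D}G(u)(\Lambda_u^++\Lambda_u^-).$$
By (2), the expectation of the right side is $\lesssim\eta^2\,\mathbb E_\tau\sum_{u:\,K^*(u)\le D}G(u)$. The values $G(u)$ in this sum are at most $\Gamma_D$ and lie in distinct groups, so the sum is at most $4\Gamma_D$. By (6) and Lemma B.1,
$$\operatorname{KL}_T\lesssim\frac{\varepsilon^2}{V(\varepsilon)^2}\,\mathbb E_\pi T.\tag{8}$$

### B.3 From one coin to many

For an arbitrary procedure, the likelihood ratio of the transcript between $\pi$ and $\pi'$ is the product of $f/f'$ over the coins. Fix a coin. Condition on the procedure's random seed and on the biases and entire flip sequences of all other coins. The number of flips given to the fixed coin is then either identically zero or a bounded stopping time $T\ge1$ of its own sequence. In the latter case, the conditional mean of its $\log(f/f')$ under $\pi$ is $\operatorname{KL}_T$.

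Summing (7) or (8) over the coins bounds the divergence of the transcripts by a constant times $N\varepsilon/\Gamma_K$ or $N\varepsilon^2/V(\varepsilon)^2$, respectively.

The event $\{\theta(\pi)\in I,\ |I|<\varepsilon/4\}$ has probability at least $0.4$ under $\pi$ and at most $\alpha$ under either alternative. By data processing, both divergences are at least $\operatorname{kl}(0.4,\alpha)\ge0.1\log(1/\alpha)$. Taking the supremum over $K\le K(\varepsilon)$ and adding the two bounds proves the theorem. ∎

## C Proof of Theorem 2.5

We first analyze one call of Estimate. The sizes $n_u$ do not increase as $u$ decreases, so the subsets are well defined. Since $\hat V\ge\sqrt{u\bar G_u}$, we have $n_u\ge C_0Lu/\varepsilon^2$. Thus every use of level $u$ on a batch of size $n$, in either phase, satisfies
$$un\ge C_0L.\tag{9}$$
In particular, every sieve has $q\ge50L$.

### C.1 The good event

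We use two Chernoff bounds. If $Z$ is a sum of indicators whose successive conditional probabilities total at most $\mu$, then $\mathbb P(Z>2\mu+L)\le e^{-L}$. If $Z$ is binomial with mean $\mu$, then also $\mathbb P(\mu>2Z+2L)\le e^{-L}$. Exponential moment bounds for sampling with replacement remain true without replacement (Hoeffding, 1963, Theorem 4).

Call a coin *unlucky* in a round if $|\hat p-p|\ge2^{-k}$. Given all biases and the past, this has probability at most $\beta a4^k/A$ by Hoeffding's inequality. A round uses at least $a4^k$ flips, so these probabilities total at most $\beta$ over an attempt.

The *good event* consists of the following statements about the call, up to its return or abort.

1. In every round, at most $a/4$ coins are unlucky.
2. In every attempt, at most $2\beta|X|+L$ members of $X$ are ever unlucky. Here $X$ is any of these subsets of the sieve's input: all coins, those with wrong labels at $c$, or those within $2^{-k}$ of $\tau$, for $0\le k\le\log_2B$.
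3. In every batch of size $n$, the number $Z$ of coins in $W_k^s$, for $k\le\log_2B$, satisfies $Z\le2nm_k^s+L$ and $nm_k^s\le2Z+2L$.
4. The number of wrong labels at $\tau$ inherited by a random subset is at most twice its conditional mean plus $L$.

For item 3, note that given the pilot phase, each main batch is an i.i.d. sample from $\pi$.

There are $O(\log^2(2B))$ sieve calls, each with $O(\log(2B))$ attempts. Each attempt has $O(\log(2B))$ rounds, because a round either increases $k$ or at least halves $a$. The good event therefore fails with probability $O(\log^4(2B))e^{-L}$. Lemmas C.1–C.4 are deterministic statements on this event.

### C.2 The subroutines

The *gap* of a coin in a sieve is the maximum of $s(p-c)$ over its permitted labels $s$.

**Lemma C.1.** *A round proposed at scale $k$ satisfies*
$$q<a\le2\,\#\{\text{input coins with gap}<6\cdot2^{-k}\}.$$
*If all proposed rounds satisfy $a4^k\le x_k$ for a finite sequence $x$, the sieve is charged $O(\operatorname{Ent}(x))$ passes.*

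*Proof.* For $k=0$ every coin has gap below $6$. For $k\ge1$, the last round at scale $k-1$ started with $a''$ coins and left $a'>a''/2$ of them, where $a\le a'$. In that round, a coin with gap at least $6\cdot2^{-k}$ exits unless it is unlucky. At most $a''/4<a'/2$ coins were unlucky, which proves the first claim.

Now let $A\ge\|x\|_1$. A round with $y=a4^k$ needs $O(y\log(eA/y))$ flips, and this expression increases in $y\le A$. Successive rounds at the same scale at least halve $y$. The proposed rounds of the attempt therefore need at most a constant times
$$\sum_kx_k\log\frac{eA}{x_k}=\operatorname{Ent}(x)+\|x\|_1\log\frac A{\|x\|_1}$$
flips. This fits in the allowance once $A$ is a sufficiently large multiple of $\operatorname{Ent}(x)\ge\|x\|_1$. The charges form a geometric series. ∎

Let $\nu_c(k)$ be the number of coins in the batch with $|p-c|<6\cdot2^{-k}$.

**Lemma C.2.** *Let $\gamma\in\{1/2,\gamma_0\}$. If at most $6un$ labels are wrong at $c$, then Refine$(c,u,\gamma)$ leaves at most $\gamma un$ wrong. Every round it proposes satisfies*
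$$a\le4\nu_c(k)\qquad\text{and}\qquad\nu_c(k)>\gamma un/4.\tag{10}$$

*Proof.* A coin exits with a wrong label only when it is unlucky. By item 2 and (9), the number of wrong labels left is at most
$$(12\beta un+L)+(48\beta un+L)+\gamma un/2\le\gamma un.$$
In the first sieve, a correctly labelled coin has gap $|p-c|$. Lemma C.1 gives $24un<a\le2\nu_c(k)+12un$. In the second sieve it gives $\gamma un/2<a\le2\nu_c(k)$. Each of these implies (10). ∎

**Lemma C.3.** *Suppose that $W=W^{s_u}_{k_u}$ has $\pi(W)\le u/20$, and that at most $5un$ labels are wrong at $\tau$. Then Step$(u)$ leaves at most $un$ labels wrong at $\tau$ and is charged $O(n\Gamma_{k_u})$ passes.*

*Proof.* By item 3, at most $un/8$ coins of the batch lie in $W$. This settles the case $k_u=-\infty$.

Otherwise $c$ is the midpoint of $W$, and the correct labels at $c$ and $\tau$ agree outside $W$. So Lemma C.2 applies, and at most $un/2+un/8$ labels remain wrong at $\tau$.

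If $k\ge k_u+4$, all coins counted by $\nu_c(k)$ lie in $W$, contradicting (10). So every proposed round has $k\le k_u+3$. For such $k$, the counted coins lie within $10\cdot2^{-k}$ of $\tau$. Item 3, (9) and (10) then give $a\lesssim nm_{k-4}$. Apply Lemmas C.1 and A.1(b). ∎

### C.3 The pilot phase

**Lemma C.4.** *There is a universal dyadic $c_0$ such that, for every level $u$,*
$$\pi(W^{s_u}_{k_u})\le u/20,\qquad\hat G_u\asymp\Gamma_{k_u}\lesssim G(c_0u).$$
*The sieves centred at $\tau$ in pilot level $u$ are charged $O(L\,\Gamma_{K(c_0u)}/u)$ passes.*

*Proof.* We use induction on the levels. By Lemma C.3, the earlier steps leave at most $2un$ wrong labels; for $u=1/2$ this is trivial. By Lemma C.2, Refine reduces the number to $\gamma_0un$.

*The window.* Let $X$ be the set of coins labelled $s_u$ within $2^{-k_u}$ of $\tau$. Its members survive their sieve unless they are unlucky. Hence
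$$(1-2\beta)|X|-L\le8\gamma_0un,$$
and $|X|\le9\gamma_0un$. This also holds when $k_u=-\infty$. At most $10\gamma_0un$ coins therefore lie in $W^{s_u}_{k_u}$. Item 3 bounds its mass by $20\gamma_0u+2L/n\le u/20$.

*The cost estimate.* If $k_u=-\infty$, then $\hat G_u=\Gamma_{k_u}=0$. Otherwise let $0\le k\le k_u$. For both sides $s$, Lemma C.1 and item 3 give
$$8\gamma_0un<a_k^s\le2(2nm^s_{k-3}+L+\gamma_0un),$$
so $u\lesssim a_k^s/n\lesssim m^s_{k-3}$. Conversely, a coin within $2^{-k}$ of $\tau$ reaches scale $k$ unless it is unlucky. Items 2 and 3, with $a_k^s>L$, now give
$$m_k\lesssim(a_k^++a_k^-)/n\lesssim m_{k-3}.$$
Lemma A.1(b) shows that $\hat G_u\asymp\Gamma_{k_u}$. Since $m^\pm_{k_u-3}\gtrsim u$, we also have $(k_u-3)_+\le K^*(c_0u)$ for small $c_0$. Lemma A.1(a) gives $\Gamma_{k_u}\lesssim G(c_0u)$.

*The charge.* All the sieves centred at $\tau$ satisfy (10) with $\gamma=\gamma_0$. By item 3, their proposed rounds have $a\lesssim nm_{k-3}$ and $m_{k-3}\gtrsim u$. The latter implies $k\le K(c_0u)+3$ for small $c_0$. Apply Lemmas C.1 and A.1(b); if $K(c_0u)=\infty$, there is nothing to prove. ∎

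### C.4 Cost and accuracy of Estimate

In the main phase, a batch at level $u$ inherits at most $4un_u+L\le5un_u$ wrong labels, by induction and item 4. So Lemma C.3 applies at every level.

**Cost.** Since $G$ is nonincreasing, Lemma C.4 gives $\bar G_u\lesssim G(c_0u)$, and hence $\hat V\lesssim V(c_0\varepsilon)$. The main phase is charged at most a constant times
$$\sum_un_u\bar G_u\lesssim L\hat V^2/\varepsilon^2.$$
The pilot batches have total size $O(L/\varepsilon)$, so their steps are charged at most a constant times $(L/\varepsilon)\sum_u\bar G_u\le L\hat V^2/\varepsilon^2$. The remaining pilot sieves are charged $O(L\,\Gamma_{K(c_0\varepsilon)}/\varepsilon)$ in total.

These bounds also apply to a partial execution, including the attempt it is about to start. Thus there is a universal $C_2\ge1$ such that, on the good event, Estimate does not abort if
$$B\ge C_2L\,\mathcal H(\pi,c_0\varepsilon).\tag{11}$$

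**Accuracy.** Give each coin the residual $\mathbf 1\{p>\tau\}-\mathbf 1\{\text{its label is }+\}$. Let $b_u$ and $b'_u$ be the mean residuals in the main batch at level $u$, before and after its step. Put $b'_1=\theta$ and $\xi_u=b_u-b'_{2u}$. Then
$$\hat\theta-\theta=\sum_u(b_u-b'_u)-\theta=\sum_u\xi_u-b'_\varepsilon.$$
On the good event, $|b'_\varepsilon|\le\varepsilon$.

Stop the sum $\sum_u\xi_u$ at an abort, or as soon as some Step$(u)$ leaves a fraction of wrong labels larger than $u$. Condition on the pilot phase. Given the past, each included $\xi_u$ is the error of a sample mean of $n_u$ values in $\{-1,0,1\}$. These are drawn from a collection (from the population, for $u=1/2$) in which at most a fraction $2u$ is nonzero. Using $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E[e^{\lambda\xi_u}\mid\text{past}]\le e^{2u\lambda^2/n_u}\qquad\text{for }|\lambda|\le n_u/2.$$
The definition of $n_u$ gives $\sum_u2u/n_u\le4\varepsilon^2/(C_0L)$ and $n_u\ge C_0L/\varepsilon$. Taking $\lambda=\pm2L/\varepsilon$, the stopped sum exceeds $\varepsilon$ in absolute value with probability at most $2e^{-L}$.

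We conclude that, except with probability $O(\log^4(2B))e^{-L}$, any returned estimate has $|\hat\theta-\theta|\le2\varepsilon$, and the call does return if (11) holds.

### C.5 The union bound

Epoch $i$ uses $\varepsilon\ge2^{-i}$, as Estimate requires. For large $C_1$, its failure probability is at most $\alpha/(i(i+1))$. With probability at least $1-\alpha$ no epoch fails, and then every interval contains $\theta$. We work on this event.

Call a dyadic $\varepsilon'$ *affordable* at epoch $i$ if $2^i\ge C_2L_i\mathcal H(\pi,c_0\varepsilon')$. We claim that an affordable precision has been achieved by the end of that epoch.

If $\varepsilon'=1/2$, it was either achieved earlier or is attempted now, and the attempt succeeds by (11). If $\varepsilon'<1/2$, Lemma A.1(c) shows that $i\ge2$ and that $2\varepsilon'$ is affordable at epoch $i-1$. By induction, $2\varepsilon'$ has been achieved. So again $\varepsilon'$ was either achieved earlier or is attempted successfully now.

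Finally, fix $\varepsilon$ and $N$ as in the theorem. If $\varepsilon>c_0/2$, the width bound is trivial for large $C$. Otherwise let $\varepsilon'$ be the smallest dyadic number with $c_0\varepsilon'\ge\varepsilon$. After $N$ passes, the epoch $i$ with $2^{i+1}\le N<2^{i+2}$ is complete, and $L_i\lesssim\log(1/\alpha)+\log\log N$. Since $\mathcal H(\pi,c_0\varepsilon')\le\mathcal H(\pi,\varepsilon)$, the hypothesis makes $\varepsilon'$ affordable at epoch $i$ when $C$ is large. Hence $|I_N|\le4\varepsilon'\le8\varepsilon/c_0$. ∎

## D Deferred examples

Constants here may depend on $\tau$ and, in rows 4 and 5, on the exponents and the constants in the hypotheses.

**Rows 1–3.** In all three rows $\Gamma_{K(\varepsilon)}\asymp\Delta^{-2}$. In row 1 one side is empty, so $V=0$. In row 2, $G(u)\asymp\Delta^{-2}$ for $u\le\theta$ and $G(u)=0$ otherwise. In row 3, $G(u)\asymp1$ for all dyadic $u$.

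**Rows 4–5.** Row 4 is the case $a=b=1$. For $a<2$, Lemma A.1(b) and $\Gamma_K\ge4^Km_K$ give $\Gamma_K\asymp2^{(2-a)K}$. The first term of $\mathcal H$ is then of order $\varepsilon^{-2/a}$, and
$$\sqrt{uG(u)}\asymp u^{(a+b-2)/(2b)}\qquad\text{for small }u.$$
According as $a+b>2$, $a+b=2$ or $a+b<2$, the second term is of order
$$\varepsilon^{-2},\qquad\varepsilon^{-2}\log^2(1/\varepsilon),\qquad\text{or}\qquad\varepsilon^{-1-(2-a)/b}.$$
In the last two cases it is $O(\varepsilon^{-2/a})$ unless $a=b=1$. For $a\ge2$ we have $\Gamma_K=O(K\log K)$, so $V\asymp1$ and $\mathcal H\asymp\varepsilon^{-2}$.

**Row 6.** One side is empty, so $V=0$. Apart from boundedly many initial indices, $4^k\mathbb P(\kappa=k)\asymp1$ for $k\le K$. Hence $\Gamma_K\asymp K\log K$, and $K(\varepsilon)\asymp\log(1/\varepsilon)$.
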